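\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\NG}{NormalGam}
\DeclareMathOperator{\Gam}{Gam}
\DeclareMathOperator{\Regret}{Regret}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem*{mainlemma}{Main Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\title{A Short Proof of the Regret Bound for Thompson Sampling\\ with Normal-Gamma Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Thompson sampling for linear bandits with $K$ independent Gaussian arms whose parameter vectors and precisions are drawn from normal-gamma priors. We give a short proof of the Bayesian regret bound of Lindenberg and Lindahl, which is of order $\sqrt{KT\,W_0(T/K^{1-2\epsilon})}$ for large horizons $T$ and $1/\alpha^*<\epsilon<2/5$, where $\alpha^*$ is the shape of the precision prior. The proof uses no concentration inequality other than Markov's, and it gives the stronger bound $\mathcal{O}(KT^{\epsilon})$ at every horizon. It covers both the initialization analyzed by those authors and sampling from the exact posterior.
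\end{abstract}

\section{Introduction}
We consider an agent that repeatedly chooses one of $K$ arms and receives a Gaussian reward whose mean and variance it does not know. Its \emph{Bayesian regret} is the reward lost in $T$ rounds relative to the best arm, averaged over a prior on environments. Under \emph{Thompson sampling} (TS), which goes back to \citet{thompson}, the agent draws a plausible mean for each arm from its current belief and plays the arm with the largest draw.

For linear bandits with normal-gamma priors, the main theorem of \citet{ll} bounds the Bayesian regret of TS by $\mathcal{O}\bigl(\sqrt{KT\,W_0(T/K^{1-2\epsilon})}\bigr)$ for sufficiently large $T$, where $W_0$ is the principal branch of the Lambert function. Their argument fixes an environment, bounds the number of plays of each arm through Gaussian and chi-square tail estimates at implicitly defined thresholds, and only then integrates over the prior. The algorithm in that argument builds its initial belief from one reward per arm, so it does not sample from the exact posterior. We treat both versions at once.

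Our proof averages over the prior first. A mistake is charged to an arm whose draw missed its mean by at least half the size of the mistake. Between two consecutive plays, an arm is charged $\mathcal{O}(\log T)$ times on average. After $n$ plays its draws miss by about $n^{-1/2}$, and a miss of this size matters only if the best competing mean is equally close, which has prior probability $\mathcal{O}(n^{-1/2})$. Up to a truncation, the regret is therefore a harmonic sum.

\subsection{Related Work}
\citet{russo} and \citet{bubeck} bound the Bayesian regret of TS with bounded rewards by $\mathcal{O}(\sqrt{KT\log T})$ and $\mathcal{O}(\sqrt{KT})$, respectively. For normal-gamma priors, \citet[Theorem~2]{saha} obtain a bound of order $\sqrt{KT}\log T$, which exceeds that of \citet{ll} by a factor of order $\sqrt{\log T}$. These analyses rest on the played arm and the optimal arm having the same conditional law, which requires the exact posterior. \citet{honda} study fixed Gaussian environments with unknown variances, and show that the behavior of TS there depends on the initial belief.

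Several ideas below are borrowed. Bounding a waiting time by the reciprocal probability of an optimistic draw is due to \citet{ag12,ag13}, and is also used by \citet{honda} and \citet{ll}. Our Main Lemma is a version of this bound with the threshold placed at the true mean. At that threshold we can use the classical fact that the posterior quantile of the true parameter is uniform (see for example \citealp{cook}). Averaging the gap over the prior is the method of \citet{lai} and of \citet{atsidakou}, who obtain polylogarithmic Bayesian regret for upper confidence bound algorithms. Controlling a maximum of independent variables through their hazard rates is familiar from \citet{abernethy}.

\subsection{Organization}
Section~\ref{sec:problem} defines the model and the algorithm, and Section~\ref{sec:main} states the theorem and the Main Lemma. Section~\ref{sec:ts} identifies the sampling distribution. Section~\ref{sec:bounds} proves three estimates that do not involve the agent's decisions, and Section~\ref{sec:regret} combines them. Section~\ref{sec:discussion} compares the outcome with the original result.

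\section{Problem Formulation}\label{sec:problem}
\subsection{Normal-Gamma Linear Bandits}
We write $(\theta,\tau)\sim\NG(u,\Lambda,\alpha,\beta)$ if $\tau\sim\Gam(\alpha,\beta)$, with rate $\beta$, and $\theta\mid\tau\sim\N_d(u,(\tau\Lambda)^{-1})$. Each arm $k\in[K]$ has a known unit vector $a_k\in\mathbb{R}^d$ and unknown parameters
\[
(\theta_k,\tau_k)\sim\NG(0,\Lambda_k^*,\alpha^*,\beta^*).
\]
Given the parameters, its successive rewards $x_{k,1},x_{k,2},\dots$ are independent $\N(\mu_k,1/\tau_k)$ variables, where $\mu_k\coloneqq a_k^\tr\theta_k$. Different arms are independent. With $1/\lambda_k\coloneqq a_k^\tr(\Lambda_k^*)^{-1}a_k$ we have $\mu_k\mid\tau_k\sim\N(0,1/(\lambda_k\tau_k))$.

Put $\mu^*\coloneqq\max_k\mu_k$ and $\Delta_k\coloneqq\mu^*-\mu_k$. If $A_t$ is the arm played in round $t$, the Bayesian regret is
\[
\Regret(T)\coloneqq\E\sum_{t=1}^T\Delta_{A_t}.
\]

\subsection{Thompson Sampling}
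The agent keeps a normal-gamma belief for each arm. In round $t$ it draws $(\tilde\theta_k,\tilde\tau_k)$ independently from these beliefs and plays the arm with the largest \emph{Q-value} $Q_k(t)\coloneqq a_k^\tr\tilde\theta_k$. Ties have probability zero. The belief of the played arm is then updated by Bayes' rule. We allow two initializations.
\begin{itemize}
\item[(P)] \emph{Prior start.} The belief of arm $k$ starts at the true prior $\NG(0,\Lambda_k^*,\alpha^*,\beta^*)$.
\item[(S)] \emph{Sample start.} Each arm is first played once, and its belief starts at $\NG(x_{k,1}a_k,I_d,\frac12,1)$. This is the initialization of \citet[Section~6.1]{ll}.
\end{itemize}

Let $\G$ be the $\sigma$-algebra generated by all parameters and all rewards $x_{k,i}$, observed or not. Let $n_k(t)$ be the number of rewards observed from arm $k$ before round $t$. For a deterministic $n$, with $n\ge0$ under (P) and $n\ge1$ under (S), let $Q_{k,n}$ be a Q-value drawn with fresh randomness from the belief based on $x_{k,1},\dots,x_{k,n}$. Given $\G$ and the earlier rounds, the Q-values of round $t$ are independent, and on $\{n_k(t)=n\}$ the law of $Q_k(t)$ is that of $Q_{k,n}$ given $\G$.

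\section{Main Result}\label{sec:main}
\begin{thm}[Regret Bound]\label{thm:main}
Let $1/\alpha^*<\epsilon<1$, and let all $\lambda_k$ lie in $[\lambda_-,\lambda_+]\subset(0,\infty)$. There is a constant $C$, depending only on $\alpha^*,\beta^*,\epsilon,\lambda_-,\lambda_+$, such that under either initialization
\begin{equation}\label{eq:main}
\Regret(T)\le CKT^{\epsilon}\qquad\text{for all }K,T\ge2.
\end{equation}
In particular, if $\epsilon<1/2$ and $T\ge K^{1/(1-2\epsilon)}$, then
\begin{equation}\label{eq:lambert}
\Regret(T)\le C\sqrt{KT}\le C\sqrt{2KT\,W_0\!\left(\frac{T}{K^{1-2\epsilon}}\right)}.
\end{equation}
\end{thm}
The case $\alpha^*>5/2$, $1/\alpha^*<\epsilon<2/5$ of \eqref{eq:lambert} is Theorem~3.1 of \citet{ll}, with a constant independent of $K$ and an explicit meaning for ``sufficiently large $T$''.

From now on we fix $q$ with $2/\epsilon<q<2\alpha^*$, so that $q>2$ and $\E\tau_k^{-q/2}<\infty$. The letter $C$ denotes constants with the dependence allowed in the theorem, and $\|X\|_q\coloneqq(\E|X|^q)^{1/q}$. Expectations include the prior unless a conditioning is shown.

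\subsection{Statement of the Main Lemma}
\begin{definition}
Arm $k$ is \emph{liable} in a round with Q-values if it is played, or if all the Q-values are smaller than $\mu_k$. Let $L_{k,n}$ be the number of rounds $t\le T$ in which arm $k$ is liable and $n_k(t)=n$. Put
\[
p_{k,n}\coloneqq\Pr(Q_{k,n}>\mu_k\mid\G),\qquad \ell_{k,n}\coloneqq\min\{T,1/p_{k,n}\}.
\]
\end{definition}

\begin{mainlemma}[Liable Rounds]
For all $k$ and $n$ we have $\E[L_{k,n}\mid\G]\le\ell_{k,n}$.
\end{mainlemma}
The count $L_{k,n}$ depends on every arm, but its bound depends on arm $k$ alone. In particular, $(\mu_k,\ell_{k,n},Q_{k,n})$ is independent of the other arms.

\section{Thompson Sampling with the Normal-Gamma Prior}\label{sec:ts}
We recall the standard conjugate update for a single arm, dropping the index $k$. Put $(\kappa_0,\nu_0,s_0)\coloneqq(\lambda,2\alpha^*,2\beta^*)$ under (P), and $(\kappa_0,\nu_0,s_0)\coloneqq(0,0,2)$ under (S). Let $\kappa_n\coloneqq\kappa_0+n$, $\nu_n\coloneqq\nu_0+n$ and $m_n\coloneqq\sum_{i\le n}x_i/\kappa_n$, and define $s_n$ by completing the square:
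\[
R_n(y)\coloneqq s_0+\kappa_0y^2+\sum_{i\le n}(x_i-y)^2=s_n+\kappa_n(y-m_n)^2 .
\]
After $n$ rewards, the belief about $(a^\tr\theta,\tau)$ has density at $(y,\tau)$ proportional to
\[
\tau^{(\nu_n-1)/2}\exp\bigl(-\tau R_n(y)/2\bigr).
\]
Indeed, this holds for both initial beliefs, and a reward $x$ multiplies the density by $\tau^{1/2}e^{-\tau(x-y)^2/2}$. Under this density $s_n\tau$ is chi-square with $\nu_n$ degrees of freedom, and $y\mid\tau\sim\N(m_n,1/(\kappa_n\tau))$. Hence we may write
\begin{equation}\label{eq:q}
Q_n=m_n+\sqrt{\frac{s_n}{\kappa_n}}\,\frac{Z}{\chi_{\nu_n}},
\end{equation}
where the standard normal variable $Z$ and the chi variable $\chi_{\nu_n}$ are independent of each other and of $\G$.

\section{Distributions and Bounds}\label{sec:bounds}
The first two lemmas still concern a single arm. They say that its Q-values are accurate, and that they exceed the true mean often enough.

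\begin{lemma}\label{lem:moment}
If $n\ge q+1$, then $\|Q_n-\mu\|_q\le C/\sqrt n$.
\end{lemma}
\begin{proof}
Given $\tau$, the variable $m_n-\mu=\bigl(\sum_{i\le n}(x_i-\mu)-\kappa_0\mu\bigr)/\kappa_n$ is $\N(0,1/(\kappa_n\tau))$, so $\|m_n-\mu\|_q\le C/\sqrt n$. Since $s_n\le R_n(\mu)$, the triangle inequality gives $\|s_n\|_{q/2}\le Cn$, and so $\|\sqrt{s_n/\kappa_n}\|_q\le C$. Finally, for $\nu\ge q+1$,
\[
\E\chi_\nu^{-q}=2^{-q/2}\,\frac{\Gamma((\nu-q)/2)}{\Gamma(\nu/2)}\le C\nu^{-q/2}.
\]
The claim follows from \eqref{eq:q} and independence.
\end{proof}

\begin{lemma}\label{lem:optimism}
For every $n$ we have $\E\ell_n\le C\log T$.
\end{lemma}
\begin{proof}
As $\E\ell_n=1+\int_1^T\Pr(p_n<1/z)\,dz$, it suffices to show that $\Pr(p_n\le v)\le Cv$, and we may assume $0<v<1/2$. Let $S$ be the continuous, strictly decreasing tail function of $Z/\chi_{\nu_n}$. By \eqref{eq:q},
\[
p_n=S(Y),\qquad Y\coloneqq(\mu-m_n)\sqrt{\kappa_n/s_n}.
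\]
Under (P) the belief is the posterior, so $Y$ has the law of $Z/\chi_{\nu_n}$ and $p_n$ is uniform on $(0,1)$.

Under (S), condition on $(\mu,\tau)$. Here $m_n$ is the sample mean, so $\xi\coloneqq\sqrt{n\tau}\,(\mu-m_n)\sim\N(0,1)$ and $V\coloneqq\tau\sum_{i\le n}(x_i-m_n)^2\sim\chi^2_{n-1}$ are independent, with $V=0$ if $n=1$. Take one more independent standard normal variable $\zeta$, and compare
\[
Y=\frac{\xi}{\sqrt{2\tau+V}}\qquad\text{with}\qquad Y'\coloneqq\frac{\xi}{\sqrt{\zeta^2+V}}.
\]
The variable $Y'$ has the law of $Z/\chi_n$, so $S(Y')$ is uniform. If $S(Y)\le v$ and $\zeta^2\le2\tau$, then $0<Y\le Y'$ and hence $S(Y')\le v$. By independence,
\[
\Pr(p_n\le v\mid\mu,\tau)\le\frac{v}{\Pr(\zeta^2\le2\tau\mid\tau)}\le Cv\,(1+\tau^{-1/2}).
\]
Taking expectations finishes the proof.
\end{proof}

The third lemma says that the gap $g_k\coloneqq|\mu_k-\max_{j\ne k}\mu_j|$ is rarely small. We state it in terms of the nondecreasing function $\phi_k(x)\coloneqq x\ind{g_k\le x}$.

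\begin{lemma}\label{lem:gap}
If $U,X\ge0$ and $(U,X,\mu_k)$ is independent of $(\mu_j)_{j\ne k}$, then $\E[U\phi_k(X)]\le C\,\E[UX^2]$.
\end{lemma}
\begin{proof}
Let $F_j$ be the distribution function of $\mu_j$. Its density $f_j(y)\propto(2\beta^*+\lambda_jy^2)^{-\alpha^*-1/2}$ satisfies $|f_j'|\le Hf_j$ with $H\coloneqq(\alpha^*+\frac12)\sqrt{\lambda_+/(2\beta^*)}$. Integrating over $[y,\infty)$ gives $f_j\le H(1-F_j)$. The density of $\max_{j\ne k}\mu_j$ is therefore
\[
\sum_{j\ne k}f_j(y)\prod_{i\ne j,k}F_i(y)\le H\sum_{j\ne k}(1-F_j(y))\prod_{i\ne j,k}F_i(y)\le H,
\]
because the last sum is the probability that exactly one of these means exceeds $y$. Thus $\Pr(g_k\le X\mid U,X,\mu_k)\le2HX$, which gives the claim.
\end{proof}

\section{Regret Analysis}\label{sec:regret}
\subsection{Proof of the Main Lemma}
\begin{proof}
Consider a round $t$ with Q-values. Condition on $\G$, on the earlier rounds and on $M\coloneqq\max_{j\ne k}Q_j(t)$, and suppose that $n_k(t)=n$. If $M<\mu_k$, then arm $k$ is played with probability at least $p_{k,n}$. If $M\ge\mu_k$, then it is liable only when it is played. Together the two cases give
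\[
p_{k,n}\Pr(k\text{ is liable in round }t,\ n_k(t)=n\mid\G)\le\Pr(A_t=k,\ n_k(t)=n\mid\G).
\]
The events on the right are disjoint for different $t$, so summing yields $p_{k,n}\E[L_{k,n}\mid\G]\le1$. Also $L_{k,n}\le T$.
\end{proof}

\subsection{Proof of the Main Result}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $D\coloneqq\max_k\Delta_k$, so that $\E D^q\le2^q\sum_k\E|\mu_k|^q\le CK$. The initial plays of (S) cost at most $\min\{K,T\}\,\E D\le CKT^{1/q}$. It remains to treat the rounds with Q-values, and sums over $t$ below run over these.

Put $e_k(t)\coloneqq2|Q_k(t)-\mu_k|$. Whenever a suboptimal arm $j$ is played, some liable arm $k$ satisfies
\[
g_k\le\Delta_j\le e_k(t),\qquad\text{and hence}\qquad\Delta_j\le\phi_k(e_k(t)).
\]
Indeed, if $Q_j(t)\ge\mu_j+\Delta_j/2$, take $k=j$. Otherwise all Q-values are smaller than $\mu^*-\Delta_j/2$, and we take $k$ to be an optimal arm.

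Let $r_n\coloneqq T^{1/q}/\sqrt n$ for $n\ge1$. With $k$ as above and $n=n_k(t)$, we bound the cost of the round by
\[
\Delta_j\le
\begin{cases}
r_1+D\ind{D>r_1}, & n<q+1,\\
\phi_k(r_n)+\phi_k(e_k(t))\ind{e_k(t)>r_n}, & n\ge q+1.
\end{cases}
\]
Each pair $(k,n)$ is used at most $L_{k,n}$ times, so
\begin{align*}
\sum_t\Delta_{A_t}\le{}& TD\ind{D>r_1}+\sum_k\sum_{n<q+1}r_1L_{k,n}\\
&+\sum_k\sum_{q+1\le n\le T}\Bigl(\phi_k(r_n)L_{k,n}+\sum_{t:\,n_k(t)=n}\phi_k(e_k(t))\ind{e_k(t)>r_n}\Bigr).
\end{align*}
We take expectations term by term, conditioning on $\G$ first. Markov's inequality, the Main Lemma and Lemmas~\ref{lem:optimism} and~\ref{lem:gap} give
\begin{align*}
\E[TD\ind{D>r_1}]&\le Tr_1^{1-q}\,\E D^q\le CKr_1,\\
\E[r_1L_{k,n}]&\le r_1\E\ell_{k,n}\le Cr_1\log T,\\
\E[\phi_k(r_n)L_{k,n}]&\le\E[\phi_k(r_n)\ell_{k,n}]\le Cr_n^2\log T.
\end{align*}
For the sum over $t$, put $X\coloneqq2|Q_{k,n}-\mu_k|$. Each round contributes at most $\E[\phi_k(X)\ind{X>r_n}]$ in expectation, since the event $\{n_k(t)=n\}$ is decided before $Q_k(t)$ is drawn. By Lemmas~\ref{lem:gap} and~\ref{lem:moment},
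\[
T\,\E[\phi_k(X)\ind{X>r_n}]\le CT\,\E[X^2\ind{X>r_n}]\le CTr_n^{2-q}\,\E X^q\le Cr_n^2 .
\]
Adding these bounds and using $2/q<\epsilon$, we obtain
\[
\Regret(T)\le CK\log T\,\Bigl(T^{1/q}+\sum_{n=1}^T\frac{T^{2/q}}{n}\Bigr)\le CKT^{2/q}\log^2T\le CKT^\epsilon,
\]
which is \eqref{eq:main}. If $\epsilon<1/2$ and $K\le T^{1-2\epsilon}$, then $KT^\epsilon\le\sqrt{KT}$ and $W_0(T/K^{1-2\epsilon})\ge W_0(1)>1/2$. This proves \eqref{eq:lambert}.
\end{proof}

\section{Discussion}\label{sec:discussion}
We proved the regret bound of \citet{ll} for both initializations, and found that the regret is $o(\sqrt T)$ as soon as $\alpha^*>2$. Three points of comparison remain.

First, those authors reach their theorem through an estimate for all $T\ge2$, of order
\[
K^{3\epsilon}\sqrt{KT/W}+\sqrt{KTW}+K^{1+5\epsilon/2}\sqrt{\log K},\qquad W\coloneqq W_0(T/K^{1-2\epsilon}).
\]
This too follows from \eqref{eq:main}. For $T\ge K$ the first two terms add up to at least $2K^{3\epsilon/2}\sqrt{KT}\ge KT^\epsilon$, and for $T\le K$ the third term suffices. Our constant involves $\lambda_+$ as well as $\lambda_-$, whereas theirs involves only $\lambda_-$. For large horizons this makes no difference, since \eqref{eq:main} gives $\Regret(T)\le\sqrt{KT}$ once $T^{1-2\epsilon}\ge C^2K$.

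Second, the last step of their proof mentions the range $T>eK^{1-2\epsilon}$. If the implied constant may depend on $K$, then \eqref{eq:main} gives their bound throughout that range. A constant independent of $K$ is impossible there. With identical priors, $\Pr(\mu_k>y)$ is of order $y^{-2\alpha^*}$, so at $T=K$ the initial plays of (S) cost $K\E\mu^*=\Omega(K^{1+1/(2\alpha^*)})$, while the bound would be $\mathcal{O}(K\sqrt{\log K})$.

Third, we neither use nor recover their main lemma. It bounds the expected number of plays of a suboptimal arm uniformly in $T$ in every fixed environment, which is incompatible with the logarithmic lower bound of \citet{lairobbins}. The proof above shows that their theorem holds nonetheless.

We do not claim that the exponent $\epsilon$ is sharp. It comes from using a single moment in Lemma~\ref{lem:moment}, and it is natural to ask whether TS attains in this model the order $\log^2T$ found by \citet{lai} for one-parameter families.

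\begin{thebibliography}{99}
\bibitem[Abernethy et~al.(2015)]{abernethy}
Abernethy, J., Lee, C., and Tewari, A. (2015). Fighting bandits with a new kind of smoothness. \emph{Advances in Neural Information Processing Systems}. arXiv:1512.04152.

\bibitem[Agrawal and Goyal(2012)]{ag12}
Agrawal, S., and Goyal, N. (2012). Analysis of Thompson sampling for the multi-armed bandit problem. \emph{Conference on Learning Theory}. arXiv:1111.1797.

\bibitem[Agrawal and Goyal(2013)]{ag13}
Agrawal, S., and Goyal, N. (2013). Further optimal regret bounds for Thompson sampling. \emph{Artificial Intelligence and Statistics}. arXiv:1209.3353.

\bibitem[Atsidakou et~al.(2023)]{atsidakou}
Atsidakou, A., Kveton, B., Katariya, S., Caramanis, C., and Sanghavi, S. (2023). Finite-time logarithmic Bayes regret upper bounds. \emph{Advances in Neural Information Processing Systems}. arXiv:2306.09136.

\bibitem[Bubeck and Liu(2013)]{bubeck}
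Bubeck, S., and Liu, C.-Y. (2013). Prior-free and prior-dependent regret bounds for Thompson sampling. \emph{Advances in Neural Information Processing Systems}. arXiv:1304.5758.

\bibitem[Cook et~al.(2006)]{cook}
Cook, S.~R., Gelman, A., and Rubin, D.~B. (2006). Validation of software for Bayesian models using posterior quantiles. \emph{Journal of Computational and Graphical Statistics}, 15(3), 675--692.

\bibitem[Honda and Takemura(2014)]{honda}
Honda, J., and Takemura, A. (2014). Optimality of Thompson sampling for Gaussian bandits depends on priors. \emph{Artificial Intelligence and Statistics}. arXiv:1311.1894.

\bibitem[Lai(1987)]{lai}
Lai, T.~L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. \emph{Annals of Statistics}, 15(3), 1091--1114.

\bibitem[Lai and Robbins(1985)]{lairobbins}
Lai, T.~L., and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6(1), 4--22.

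\bibitem[Lindenberg and Lindahl(2023)]{ll}
Lindenberg, B., and Lindahl, K.-O. (2023). Thompson sampling for linear bandit problems with normal-gamma priors. arXiv:2303.03348.

\bibitem[Russo and Van~Roy(2014)]{russo}
Russo, D., and Van~Roy, B. (2014). Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research}, 39(4), 1221--1243.

\bibitem[Saha and Kveton(2023)]{saha}
Saha, A., and Kveton, B. (2023). Only pay for what is uncertain: Variance-adaptive Thompson sampling. arXiv:2303.09033.

\bibitem[Thompson(1933)]{thompson}
Thompson, W.~R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25(3/4), 285--294.
\end{thebibliography}

\end{document}
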